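\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Non-Regular CEO Problem and the\\ Additive Dimension of the Noise Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic CEO problem with no smoothness assumption on the observations. The first result concerns additive noise whose density is bounded above and away from zero on its support, which is an interval or a circle. The source is bounded, with a density bounded below on some interval. Under a growth condition on the noise spectrum, we determine the minimum distortion up to constant factors, for every number of agents and every vector of positive rates. The answer is arithmetic: a set of frequencies costs an agent its additive dimension, the size of its largest subset with distinct subset sums. Noises of equal statistical difficulty can therefore obey different laws in the sum rate $R$. The $1/R^2$ decay proposed by Vempaty and Varshney fails for uniform noise but holds for a Weierstrass density, and every decay $((\log R)^\beta/R)^{2/\gamma}$ with $0\le\beta\le1$ and $0<\gamma<2$ occurs. Without the growth condition, we characterize the noises in this class that give $1/R$ decay. The second result concerns any observation channel with bounded likelihood ratios and a bounded source of any dimension. With unlimited agents, the CEO problem is then equivalent at every rate to a Gaussian measurement design problem, up to a factor in rate that depends only on the likelihood ratio bound.
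\end{abstract}

\begin{IEEEkeywords}
multiterminal source coding, mean-square error, non-regular estimation, additive dimension, Chang's lemma
\end{IEEEkeywords}

\section{Introduction}
Consider a chief executive officer (CEO) who wants to know a sequence of numbers and employs many agents to measure them. Each agent sees the numbers through its own noise and files a short report without consulting the others. If the noise has sharp features, such as a hard limit on its size, raw measurements are worth much more than Gaussian intuition suggests \cite{IH}. The CEO would like to know how much of that worth survives in the reports, and what she should ask the agents to write down.

Berger, Zhang, and Viswanathan introduced this problem and showed that, for discrete sources, the error decays exponentially in the sum rate $R$ \cite{BZV}. In the quadratic Gaussian case the decay is $1/R$ \cite{VB}, and the whole rate region is known \cite{Oohama,PTR}. The region is also known under logarithmic loss \cite{CW}, and there are bounds for general sources in Gaussian noise \cite{EG}. In distributed statistics, the information in a message has been bounded in terms of its rate when the score function is sub-Gaussian \cite{BO}, or for a fixed pair of hypotheses with bounded likelihood ratio \cite{BGMNW}.

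Vempaty and Varshney \cite{VV} opened the study of non-regular models, in which the observation density has bounded support and does not vanish at its end points. They proposed $1/R^2$ as an intermediate law, attributed the different laws to the size of the source's support, and asked for the full rate region. Seo and Varshney extended the analysis to other distortion measures \cite{SV}. The upper bound in \cite{VV} involves a conditional mutual information $I(Y;U|X)$ whose finiteness is not established. For the test channel exhibited there, which adds discrete noise to a continuous observation, it is infinite.

We address the question behind that work: which feature of the observation model decides how fast the distortion decays? For additive noise with density $f$, the classical guide is Fisher information, which is comparable to $\sum_k k^2|\hat f(k)|^2$ when $f$ is bounded above and below on a circle. We show that its counterpart for the CEO is
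\[
\max_{\Lambda}\ \frac{1}{\dim\Lambda}\sum_{k\in\Lambda}k^2|\hat f(k)|^2 ,
\]
where $\Lambda$ ranges over sets of frequencies up to the desired resolution and $\dim\Lambda$ is the additive dimension. The reason is that the phase of an observation at frequency $k+k'$ is determined by its phases at $k$ and $k'$. An agent pays only for frequencies that are additively independent.

Theorem~\ref{thm:main} turns this into a formula, tight up to constant factors, for the distortion at every rate vector. It requires the density to be bounded above and below on an arc and zero elsewhere, and its two bounds match under a growth condition on the spectrum. Theorem~\ref{thm:gauss} drops the additive structure and the growth condition. For channels with bounded likelihood ratios, it reduces the sum rate problem to a Gaussian design problem with no coding in it.

The harmonic analysis we use descends from the theory of Sidon sets, developed by Pisier \cite{Pisier}, Bourgain \cite{Bourgain}, and Rodr\'iguez-Piazza (see \cite{LLQR}), and from Chang's lemma \cite{Chang}. We prove the two lemmas of this kind that we need, but claim no priority for them. The contribution is the coding theorems.

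Sec.~\ref{sec:prob} formulates the problem, states the results, and works out examples. Sec.~\ref{sec:direct} contains the direct parts and Sec.~\ref{sec:converse} the converses. Sec.~\ref{sec:disc} discusses what remains open.

\section{Problem Description and Main Results}
\label{sec:prob}
An i.i.d.\ source $\{X(t)\}$ is observed by $L$ agents through conditionally independent copies of a memoryless channel $W(\cdot|x)$. In a code of block length $T$, agent $i$ maps $Y_i(1),\dots,Y_i(T)$ to a message $C_i$ that takes at most $e^{TR_i}$ values. Logarithms are natural. The CEO forms estimates $\hat X(t)$ from the messages and incurs the distortion $T^{-1}\sum_tE\|X(t)-\hat X(t)\|^2$.

Write $\bR=(R_1,\dots,R_L)$. A pair $(\bR,D)$ is achievable if it is a limit of pairs $(\bR',D')$ for which some code has rates $\bR'$ and distortion at most $D'$. By time sharing, the achievable pairs form a closed convex set. For positive rates let $D(\bR)$ be the least achievable distortion, and put
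\[
D(R)\triangleq\inf\Big\{D(\bR):L\ge1,\ \sum_iR_i\le R\Big\}.
\]
This function is convex, hence continuous, for $R>0$.

The letters $c$ and $C$ denote positive constants that depend only on the source and the channel, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. Let $\T=\mathbb R/\mathbb Z$, with Lebesgue measure $|\cdot|$, characters $\chi_k(y)=e^{2\pi\mathrm iky}$, and Fourier coefficients $\hat f(k)=\int f\chi_k$.

\begin{property}[Additive model]
\label{p:add}
The source takes values in $\T$, and $\|\cdot\|$ is the distance to the nearest integer. It has a density $p$ with $p\ge p_0>0$ on some arc. The observations are $Y_i=X+N_i$, where the $N_i$ are independent of $X$ and have density $f$. On some arc $\mathcal N$, possibly all of $\T$, we have $1/K\le f\le K$, and $f=0$ elsewhere. Finally, $f$ has no period smaller than one.
\end{property}

The last requirement says that $X$ is identifiable, and it is automatic if $|\mathcal N|<1$. Bounded models on the real line are included. Scale and shift so that $X$ and $N_i$ lie in $[0,1/2]$. Reduction modulo one then loses nothing, and the map $\hat x\mapsto\|\hat x\|$ turns an estimate on $\T$ into a real estimate with no larger error.

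A finite set of positive integers is \emph{dissociated} if its subsets have distinct sums. The \emph{additive dimension} $\dim\Lambda$ is the largest size of a dissociated subset of $\Lambda$. For real $n\ge1$ and $r>0$, define
\begin{align}
J(n,r)&\triangleq\max_{\emptyset\ne\Lambda\subseteq\{1,\dots,\lfloor n\rfloor\}}\ \min\Big\{1,\frac r{\dim\Lambda}\Big\}\sum_{k\in\Lambda}k^2|\hat f(k)|^2,\label{eq:J}\\
S(n)&\triangleq\frac1{n^2}\sum_{i=1}^LJ(n,R_i).\label{eq:S}
\end{align}
One may read $S(n)$ as the CEO's signal-to-noise ratio at resolution $1/n$. Let $k_0$ be the least positive integer with $\hat f(k_0)\ne0$.

\begin{property}[Growth condition]
\label{p:growth}
There are $a,\kappa>0$ such that $J(n,r)\le\kappa(n/m)^{2-a}J(m,r)$ for all $n\ge m\ge k_0$ and all $r>0$.
\end{property}

This says that finer resolutions are harder by at least some power. It is enough to check it for large $m$, since $J(m,r)\asymp\min\{1,r\}$ on any bounded range of $m\ge k_0$.

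\begin{theorem}
\label{thm:main}
Under Property~\ref{p:add} there are positive constants $c_1,C_1,n_0$, depending only on $p$ and $f$, such that the following hold for every $L$, every vector $\bR$ of positive rates, and every $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $S(m)\ge C_1\log^3(en/m)$ for all $m\in[n_0,n]$, then $D(\bR)\le C_1n^{-2}$.
\item[(b)] If $\sum_{j\ge0}S(2^jn)\le c_1$, then $D(\bR)\ge c_1n^{-2}$.
\end{enumerate}
If Property~\ref{p:growth} also holds, then uniformly in $L$ and $\bR$,
\begin{equation}
\label{eq:main}
D(\bR)\asymp n_*^{-2},\qquad n_*\triangleq\sup\big(\{1\}\cup\{n\ge1:S(n)\ge1\}\big).
\end{equation}
\end{theorem}

Parts (a) and (b) are proved in the next two sections, with $n_0\ge k_0$. They imply \eqref{eq:main} as follows. Property~\ref{p:growth} gives $S(n)\le\kappa(m/n)^aS(m)$ for $n\ge m\ge k_0$, so $n_*$ is finite. Let $\eta$ be a small constant. If $n_*>2n_0/\eta$, choose $n'\ge n_*/2$ with $S(n')\ge1$ and put $n=\eta n'$. Then $S(m)\ge\kappa^{-1}\eta^{-a}(n/m)^a$ on $[n_0,n]$, so (a) applies. For smaller $n_*$ the upper bound is trivial. For the lower bound, put $n'=2\max\{n_*,n_0\}$ and $n=n'/\eta$. Since $S(n')<1$, the sum in (b) is at most $\kappa\eta^a/(1-2^{-a})\le c_1$.

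\begin{corollary}
\label{cor}
Assume Property~\ref{p:add} and write $J(n)=J(n,1)$. As $R\to\infty$, $D(R)\asymp1/R$ if $J$ is bounded, and $D(R)=o(1/R)$ otherwise. If Property~\ref{p:growth} holds for $r=1$, then
\[
D(R)\asymp\big(\sup\{n:RJ(n)\ge n^2\}\big)^{-2}.
\]
\end{corollary}
\begin{proof}
If $\sum_iR_i=R$, then $S(m)\le RJ(m)/m^2$, with equality when all $R_i\le1$. So (a) and (b) hold for $D(R)$ with $S(m)=RJ(m)/m^2$, and the last claim follows as above. For the others put $R=\eta n^2$, so that $S(m)=\eta(n/m)^2J(m)$. Part (a) applies for a large constant $\eta$. If $J$ is bounded, (b) applies for a small constant $\eta$. If $J$ increases to infinity, (a) applies for every fixed $\eta>0$ and large $n$, as one sees by treating $m\le\sqrt n$ and $m>\sqrt n$ separately.
\end{proof}

We turn to channels that need not be additive. Let $\mu$ be the marginal law of $Y_i$.

\begin{property}[Bounded likelihood ratios]
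\label{p:blr}
The source takes values in a bounded subset of a separable Hilbert space with norm $\|\cdot\|$, the observations take values in a standard Borel space, and $\mu/K\le W(\cdot|x)\le K\mu$ for all $x$.
\end{property}

Every copula with density between $1/K$ and $K$ is an example. A \emph{Gaussian survey} is a finite list of events $B_j$ with $\mu(B_j)>0$ and precisions $\lambda_j>0$. Its outputs and cost are
\[
Z_j=\frac{W(B_j|X)}{\mu(B_j)}+\frac{\xi_j}{\sqrt{\lambda_j}},\qquad \text{cost}=\sum_j\lambda_j\log\frac e{\mu(B_j)},
\]
where the $\xi_j$ are independent standard Gaussians, independent of $X$. Its error is the minimum mean squared error (MMSE) of $X$ given the outputs. Let $\Phi(R)$ be the closed lower convex envelope of the infimal error of surveys that cost at most $R$.

\begin{theorem}
\label{thm:gauss}
Under Property~\ref{p:blr}, for every $R>0$,
\[
\Phi(288K^2R)\le D(R)\le\Phi(R/K).
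\]
\end{theorem}

There is no loss in distortion here, and the constants depend neither on the source law nor on its dimension.

\subsection{Examples of observation channels}
The following fact is proved in the Appendix (Proposition~\ref{prop:dim}). For any block $\Lambda_0$ of $M$ consecutive positive integers,
\begin{equation}
\label{eq:block}
\max_{\emptyset\ne\Lambda\subseteq\Lambda_0}\#\Lambda\cdot\min\Big\{1,\frac r{\dim\Lambda}\Big\}\asymp M\min\Big\{1,\frac r{\log 2M}\Big\},
\end{equation}
with absolute constants, and $\Lambda=\Lambda_0$ attains this order.

\begin{example}[Jumps]
Let $f$ satisfy Property~\ref{p:add}, have bounded variation, and have at least one jump. Uniform and truncated Gaussian densities are of this kind. Then $k|\hat f(k)|$ is bounded. Wiener's theorem \cite{Katz} says that, for a finite signed measure $\nu$ on $\T$, the average of $|\hat\nu(k)|^2$ over $|k|\le n$ tends to $\sum_y\nu(\{y\})^2$. With $\nu=df$ it gives $\sum_{k\le n}k^2|\hat f(k)|^2\asymp n$. By \eqref{eq:block}, $J(n,r)\asymp n\min\{1,r/\log n\}$ for large $n$, so Property~\ref{p:growth} holds. Up to constants, distortion $n^{-2}$ is achievable exactly when
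\[
\sum_{i=1}^L\min\Big\{1,\frac{R_i}{\log n}\Big\}\ge n .
\]
In particular $D(R)\asymp(\log R/R)^2$. Uniform noise meets the hypothesis of \cite{VV}, yet $R^2D(R)\to\infty$.
\end{example}

\begin{example}[A true $1/R^2$ law]
Let $f(y)=2+\frac25\sum_{j\ge1}2^{-j/2}\cos(2^{j+2}\pi y)$ on $[0,1/2]$, and $f=0$ elsewhere. Since $\hat f(2^{j+1})=2^{-j/2}/10$, single frequencies give $J(n)\ge cn$ for large $n$. This Weierstrass function is H\"older continuous of order $1/2$ on $[0,1/2]$, so $\int(f(y)-f(y-\epsilon))^2dy\le C\epsilon$. Parseval's identity at $\epsilon=1/(2n)$ gives $J(n)\le\sum_{k\le n}k^2|\hat f(k)|^2\le Cn$. Hence $D(R)\asymp1/R^2$.
\end{example}

\begin{example}[A continuum of laws]
Fix $0<\gamma<2$ and $0\le\beta\le1$, and let $M_j=2^{\lfloor j^\beta\rfloor}$. The Rudin--Shapiro polynomial $P_j=\sum_{0\le k<M_j}\pm\chi_k$ satisfies $|P_j|\le\sqrt{2M_j}$ \cite{Rudin}. So for small $\eta>0$,
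\[
f=1+\eta\sum_{j\ge1}2^{-\gamma j/2}M_j^{-1/2}\operatorname{Re}(\chi_{2^j}P_j)
\]
satisfies Property~\ref{p:add}. Its positive frequencies form the disjoint blocks $[2^j,2^j+M_j)$, on which $k^2|\hat f(k)|^2\asymp2^{(2-\gamma)j}/M_j$. Split $\Lambda$ into blocks for an upper bound, and use the last complete block for a lower bound. Then \eqref{eq:block} gives $J(n,r)\asymp n^{2-\gamma}\min\{1,r/(\log n)^\beta\}$ for large $n$. With unlimited rates the distortion is of order $L^{-2/\gamma}$, whatever the value of $\beta$, whereas
\[
D(R)\asymp\big((\log R)^\beta/R\big)^{2/\gamma}.
\]
\end{example}

\begin{example}[Infinite Fisher information without gain]
The density $f(y)=1+\frac14\sum_{k\ge1}k^{-3/2}\cos2\pi ky$ has infinite Fisher information. But $\sum_{k\in\Lambda}1/k\le1+\log\#\Lambda\le C\dim\Lambda$ by Proposition~\ref{prop:dim}. So $J$ is bounded and $D(R)\asymp1/R$, as in the Gaussian problem.
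\end{example}

\section{Direct Coding Theorem}
\label{sec:direct}
The scheme for Theorem~\ref{thm:main}(a) uses scalar quantizers and time sharing, and needs no binning. Agents report on many resolutions at once, and the CEO refines her estimate from coarse to fine; compare the localization and refinement scheme of \cite{CaiWei}. We describe it with randomness shared by all parties. Each realization is a deterministic code of block length one, so by convexity the mean rates and mean distortion are achievable.

\subsection{A test channel for a set of frequencies}
The first lemma is a variant of a lemma of Rodr\'iguez-Piazza, quoted in the proof of \cite[Thm.~3.5]{LLQR}.

\begin{lemma}
\label{lem:bohr}
Let $\Lambda$ be a nonempty finite set of positive integers, $d=\dim\Lambda$, and $w_k\ge0$. There is a set $B\subseteq\T$ with $|B|\ge e^{-5d}$ such that, for $V$ uniform on $B$,
\[
\sum_{k\in\Lambda}w_k|E\chi_k(V)|^2\ge\frac14\sum_{k\in\Lambda}w_k .
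\]
\end{lemma}
\begin{proof}
We may assume $\sum w_k=1$. Put $m=20d$ and take any $k_1,\dots,k_m\in\Lambda$. We first count the distinct sums $\sum_{i\in E}k_i$ over $E\subseteq\{1,\dots,m\}$. Represent each sum by the set $E$ with least weight $\sum_{i\in E}2^i$. Suppose the representatives shatter a set $G$, meaning that every subset of $G$ has the form $E\cap G$. If two distinct subsets of $G$ had equal sums, we could take them to be disjoint, say $A$ and $A'$ with $A$ the heavier. For a representative with $E\cap G=A$, the set $(E\setminus A)\cup A'$ would be lighter and have the same sum, a contradiction. So the $k_i$ with $i\in G$ are distinct and dissociated, and $\#G\le d$. By the Sauer--Shelah lemma \cite{Sauer}, a family of subsets of an $m$-set that shatters no set of size $d+1$ has at most $(em/d)^d$ members. There are thus at most $(20e)^d$ sums.

Two independent uniform subsets therefore have equal sums with probability at least $(20e)^{-d}$. This probability equals $\int\prod_i\cos^2(\pi k_iy)\,dy$. Average over $k_i$ drawn independently from $w$, and put $s(y)=\sum_kw_k\sin^2\pi ky$. Then $\int(1-s)^{20d}\ge(20e)^{-d}$, so $B=\{s\le1/4\}$ satisfies
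\[
|B|\ge(20e)^{-d}-(3/4)^{20d}\ge55^{-d}-300^{-d}\ge e^{-5d}.
\]
Finally $\sum_kw_kE\cos2\pi kV=1-2Es(V)\ge1/2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The test channel $U=Y+V$ is realized by rejection sampling. The shared randomness supplies $\lceil e^{5d}\rceil$ independent uniform points of $\T$. The agent sends the index of the first point in $Y+B$, or a blank if there is none. This takes at most $6d$ nats. The probability of a blank is at most $1/e$ and does not depend on $Y$. Given no blank, the chosen point is $U=Y+V$, with $V$ uniform on $B$ and independent of $(X,Y)$.

\subsection{Encoding and code rate}
Let $n_0=2^{l_0}\ge\max\{2,k_0\}$ be a fixed power of two, large enough for Sec.~\ref{sec:converse}. Put $j=\lfloor\log_2n\rfloor$. For stages $l=l_0,\dots,j$ set
\[
h_l=2^{-l-5},\qquad\alpha_l=\tfrac14(j-l+1)^{-2},
\]
so that $\sum_l\alpha_l\le1/2$. All random choices below are shared and mutually independent.

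\emph{Coarse stage.} Since $f$ has no smaller period, there are finitely many $k$ with $\hat f(k)\ne0$ whose greatest common divisor is one. Then $\chi_1(x)$ is a product of integer powers of these $\chi_k(x)$, and $E[\chi_k(Y)|X=x]=\hat f(k)\chi_k(x)$. Fix a sufficiently fine uniform quantizer. By Hoeffding's inequality, $\nu$ quantized observations yield a multiple $z_{l_0}$ of $h_{l_0}$ with $\|x-z_{l_0}\|\le4h_{l_0}$, except with probability $Ce^{-c\nu}$, uniformly in $x$.

Agent $i$ sends its quantized observation with probability $c\min\{1,R_i\}$, at mean rate at most $R_i/2$. Thus $\nu$ is a sum of independent indicators. Since $\sum_k|\hat f(k)|^2\le K$, we have $S(n_0)\le K\sum_i\min\{1,R_i\}$. Averaging over $\nu$, the coarse stage fails with probability at most $Ce^{-cS(n_0)}$.

\emph{Stage $l$.} Agent $i$ takes a set $\Lambda$ that attains $J(2^l,R_i)$, and the quantizer above with $w_k=k^2|\hat f(k)|^2$. It uses the quantizer with probability $\frac16\alpha_l\min\{1,R_i/\dim\Lambda\}$, at mean rate at most $\alpha_lR_i$. Its mean rate over all stages is therefore at most $R_i$.

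\subsection{Estimation scheme}
Condition on $X=x$ and fix a stage $l$. For agent $i$, let $\rho_i$ be the probability of a nonblank report, and put $a_k=\hat f(k)E\chi_k(V)$. By Lemma~\ref{lem:bohr},
\begin{equation}
\label{eq:sigma}
\sigma_i\triangleq\rho_i\sum_{k\in\Lambda}k^2|a_k|^2\ge\frac{\alpha_l}{48}J(2^l,R_i).
\end{equation}
To decide on which side of a point $z$ the source lies, the CEO computes
\[
G_i(z)=\sum_{k\in\Lambda}k\operatorname{Im}\big[\bar a_k\chi_k(U-z)\big]
\]
if there is a nonblank report, and sets $G_i(z)=0$ otherwise. The mean of $G_i(z)$ is $\rho_i\sum_kk|a_k|^2\sin2\pi k(x-z)$. Represent $x-z$ in $(-1/2,1/2]$, and call $z$ \emph{relevant} if $h_l\le|x-z|\le8h_l$. For relevant $z$ all the angles have size at most $\pi/2$, so the mean has the sign of $x-z$ and size at least $4h_l\sigma_i$. The density of $U$ is at most $K$, so $EG_i(z)^2\le K\sigma_i$ by Parseval's identity.

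Each $h_l^2\sigma_i$ is at most $K$. We can therefore form $g\ge h_l^2\sum_i\sigma_i/(2K)-1$ disjoint groups of agents, in each of which $h_l^2\sum\sigma_i\ge K$. By Chebyshev's inequality, the sum of $G_i(z)$ over a group fails to have the correct sign with probability at most $1/16$. The CEO takes a majority vote of the groups, which errs with probability at most $2^g16^{-g/2}=2^{-g}$.

Say that stage $l$ fails if the vote errs at some relevant multiple of $h_l$. There are at most $16$ such points. By \eqref{eq:sigma} and the hypothesis of (a), for $C_1$ large,
\begin{equation}
\label{eq:fail}
\Pr\{\text{stage $l$ fails}\}\le32e^{-c\alpha_lS(2^l)}\le32\cdot8^{l-j}.
\end{equation}

Given $z_l$, the CEO holds votes at the nine points $z_l+sh_l$, $s=-4,\dots,4$. She lets $z_{l+1}$ be the rightmost one at which the vote says that $x$ is to the right, or the leftmost point if there is none. If $\|x-z_l\|\le4h_l$ and stage $l$ does not fail, then $-h_l<x-z_{l+1}<2h_l$, so $\|x-z_{l+1}\|\le4h_{l+1}$. In every case $\|z_{l+1}-z_l\|\le4h_l$.

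The estimate is $z_{j+1}$. If the first failure occurs at stage $l$, its error is at most $12h_l$. By \eqref{eq:fail},
\[
E\|x-z_{j+1}\|^2\le Ce^{-cS(n_0)}+\sum_{l=l_0}^j(12h_l)^2\cdot32\cdot8^{l-j}+(4h_{j+1})^2\le Cn^{-2}
\]
for all sufficiently large $C_1$, with $C$ independent of $C_1$. This proves Theorem~\ref{thm:main}(a).

\subsection{Channels with bounded likelihood ratios}
Both halves of Theorem~\ref{thm:gauss} use one observation. If $U$ and $O$ are conditionally independent given $X$, an estimator $\psi(U,O)$ has error
\begin{equation}
\label{eq:bv}
E\big\|X-E[\psi|X,O]\big\|^2+E\Var(\psi|X,O).
\end{equation}
So $U$ can be replaced, at no loss, by any observation that supports a statistic with the same conditional mean and no larger conditional variance.

Fix a Gaussian survey and put $\theta_j=W(B_j|X)/\mu(B_j)\le K$. Given $X$, let $\Pi_j$ be independent Poisson counts with means $K\lambda_j\theta_j$. We claim that the counts have no larger MMSE than the survey. Drop the index $j$, let $\psi$ be a real polynomial, and put $m(\theta)=E\psi(\theta+\xi/\sqrt\lambda)$. The factorial moments of $\Pi$ are $(K\lambda\theta)^s$, so there is a polynomial $\psi'$, depending linearly on $\psi$, with $E\psi'(\Pi)=m(\theta)$ for all $\theta$. The classical Hermite and Charlier expansions (see \cite{HP}) give
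\[
\Var(\psi(Z)|\theta)=\sum_{s\ge1}\frac{m^{(s)}(\theta)^2}{s!}\lambda^{-s},\qquad
\Var(\psi'(\Pi)|\theta)=\sum_{s\ge1}\frac{m^{(s)}(\theta)^2}{s!}\Big(\frac\theta{K\lambda}\Big)^s.
\]
The second variance is no larger than the first. The same holds coordinatewise for polynomials with coefficients in the Hilbert space. By \eqref{eq:bv} we may replace the $Z_j$ by the $\Pi_j$, one at a time, in any polynomial estimator. The vector $(Z_j)$ has exponential moments, so polynomials are dense in its $L^2$ space. This proves the claim.

To produce $\Pi_j$, the CEO enlists a Poisson number of new agents, with mean $K\lambda_j/\mu(B_j)$, and counts those with $Y\in B_j$. For fixed numbers of agents, each can convey its indicator sequence with vanishing block error probability at any rate above the binary entropy of $\mu(B_j)$. This entropy is at most $\mu(B_j)\log(e/\mu(B_j))$. Block errors do not matter, since the source and its MMSE estimate are bounded. Now time share over the numbers of agents. The mean sum rate is at most $K$ times the cost of the survey, and the mean distortion is at most its error. By convexity, $D(R)\le\Phi(R/K)$.

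\section{Converse Coding Theorem}
\label{sec:converse}
We reduce a block code to one-letter test channels, and then bound what a test channel of given rate can reveal.

\subsection{Reduction to one letter}
This step is the genie argument of \cite{BZV,VB}, also used in \cite{VV}. Given a code with rates $R_i$, choose $t$ uniformly from $\{1,\dots,T\}$. Let $\Omega$ consist of $t$ and all source symbols other than $X(t)$, and write $X=X(t)$, $Y_i=Y_i(t)$, $U_i=C_i$. Then $\Omega$ is independent of $(X,Y_1,\dots,Y_L)$. Given $\Omega$, the observations at other times act as independent private randomness, so the $U_i$ are outputs of separate channels with inputs $Y_i$. An agent's observations are independent given the source block $X^T$, and therefore
\begin{equation}
\label{eq:single}
R_i\ge\frac1TI(Y_i^T;C_i|X^T)\ge\frac1T\sum_{t=1}^TI(Y_i(t);C_i|X^T)=I(Y_i;U_i|X,\Omega).
\end{equation}
The distortion of the code is the error of an estimate of $X$ from $(\Omega,U_1,\dots,U_L)$.

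Let $\phi(q,b)=q\log(q/b)-q+b$, and recall that $\phi(q,b)\ge(\sqrt q-\sqrt b)^2$. For a finite measure $\nu$ and a bounded function $q\ge0$, put
\[
\Ent_\nu(q)=\min_{b\ge0}\int\phi(q,b)\,d\nu .
\]
The minimum is attained at the $\nu$-average of $q$. This functional is homogeneous in $q$ and in $\nu$, and increasing in $\nu$, which is the Holley--Stroock principle \cite{HS}. We omit the subscript for Lebesgue measure on $\T$. For a channel $q_u(y)=\Pr\{U=u|Y=y\}$,
\begin{equation}
\label{eq:cost}
I(Y;U|X)=\sum_u\mathcal E(q_u),\qquad\mathcal E(q)\triangleq E\,\Ent_{W(\cdot|X)}(q).
\end{equation}

\subsection{The price of a set of frequencies}
Chang's lemma \cite{Chang}, in its entropy form \cite{IMR,Lee}, bounds each term of the following series by a constant times $\Ent(q)$. We need a bound on the whole sum.

\begin{lemma}
\label{lem:chang}
Let $q$ be a bounded probability density on $\T$, and let $\Gamma_j=\{k\ge1:|\hat q(k)|^2\ge2^{-j}\}$. Then
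\[
\sum_{j\ge0}2^{-j}\dim\Gamma_j\le128\Ent(q).
\]
\end{lemma}
\begin{proof}
Let $\Theta$ be uniform on $\T$, and let $A_1,A_2,\dots$ be observations of $\Theta$ in independent additive noises with density $q$. Put $I_m=I(\Theta;A_1,\dots,A_m)$, so that $I_1=\Ent(q)$ and $I_m\le mI_1$. Fix $m=2^j$, and let $\mathbf A$ and $\mathbf A'$ be the first and second batches of $m$ observations. They are independent given $\Theta$, so $I(\mathbf A;\mathbf A')=2I_m-I_{2m}$.

Draw $\Theta_1$ and $\Theta_2$ separately from the posteriors of $\Theta$ given $\mathbf A$ and given $\mathbf A'$. Each is uniform. By data processing, the divergence $\mathcal D$ of $\Theta_1-\Theta_2$ from the uniform law satisfies
\[
\mathcal D\le I(\Theta_1;\Theta_2)\le2I_m-I_{2m}.
\]

For $k\in\Gamma_j$, let $M=E[\chi_k(\Theta)|\mathbf A]$ and $\zeta=(m\hat q(k))^{-1}\sum_{i\le m}\chi_k(A_i)$. Then $E[\zeta|\Theta]=\chi_k(\Theta)$ and $E|\zeta|^2\le2$. Hence $E[M\bar\zeta]=1$, which forces $E|M|^2\ge1/2$. The two batches are i.i.d.\ given $\Theta$, so
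\[
E\chi_k(\Theta_1-\Theta_2)=E\big|E[M|\Theta]\big|^2\ge\big|E[M\overline{\chi_k(\Theta)}]\big|^2=(E|M|^2)^2\ge\tfrac14 .
\]

If $\Lambda\subseteq\Gamma_j$ is dissociated, the Riesz product $\prod_{k\in\Lambda}(1+\frac18\cos2\pi ky)$ is a probability density. Gibbs' inequality and the bound $\log(1+u)\ge u-u^2$ for $|u|\le1/8$ give
\[
\mathcal D\ge\sum_{k\in\Lambda}E\log\big(1+\tfrac18\cos2\pi k(\Theta_1-\Theta_2)\big)\ge\frac{\#\Lambda}{64}.
\]
Thus $2^{-j}\dim\Gamma_j\le128(2^{-j}I_{2^j}-2^{-j-1}I_{2^{j+1}})$, and the sum telescopes.
\end{proof}

Assume Property~\ref{p:add}. Fix $r>0$, put $\epsilon=1/n$, and define
\[
F=F(r)\triangleq\sum_{j\ge0}\frac{J(2^jn,r)}{(2^jn)^2},\qquad
\Delta_q(x)\triangleq\int q(y)\big[f(y-x)-f(y-x-\epsilon)\big]dy .
\]
By Parseval's identity, $\int\Delta_q^2=\sum_{k\ge1}w_k|\hat q(k)|^2$ with $w_k=8|\hat f(k)|^2\sin^2(\pi k/n)$. Split a finite set $\Lambda$ into the piece $k\le n$, numbered $j=0$, and the pieces $2^{j-1}n<k\le2^jn$ for $j\ge1$. On piece $j$ we have $w_k\le8\pi^2k^2|\hat f(k)|^2/(2^jn)^2$. So by \eqref{eq:J},
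\[
\sum_{k\in\Lambda}w_k\le8\pi^2F\Big(1+\frac{\dim\Lambda}r\Big).
\]
For a density $q$ we have $|\hat q(k)|^2\le\sum_j2^{-j}\one\{k\in\Gamma_j\}$. Apply the last display to each $\Gamma_j$, and use Lemma~\ref{lem:chang} and homogeneity. For every bounded $q\ge0$, this gives
\begin{equation}
\label{eq:L2}
\int_\T\Delta_q^2\le CF\,\|q\|_1\Big(\|q\|_1+\frac{\Ent(q)}r\Big).
\end{equation}

\subsection{From squared distance to Hellinger distance}
After rotations we may assume that $\mathcal N=[0,\ell]$ and that $p\ge p_0$ on $[-\delta,2\delta]$. Here $0<\delta\le\ell/6$, and also $\delta\le1-\ell$ if $\ell<1$. Let $\mathcal A=[0,\delta/2]$, and take $n_0\ge2/\delta$.

\begin{lemma}
\label{lem:hell}
Let $n\ge n_0$ and $r>0$. For a channel from $Y$ to a finite alphabet, let $P(u|x)=\Pr\{U=u|X=x\}$ and $H^2(x)=\sum_u\big(\sqrt{P(u|x)}-\sqrt{P(u|x+\epsilon)}\big)^2$. Then
\[
\int_{\mathcal A}H^2(x)\,dx\le CF\Big(1+\frac{I(Y;U|X)}r\Big).
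\]
\end{lemma}
\begin{proof}
Since $\sum_u\|q_u\|_1=1$, by \eqref{eq:cost} it suffices to show for each $q=q_u$ that
\begin{equation}
\label{eq:goal}
\int_{\mathcal A}\frac{\Delta_q(x)^2}{P(u|x)+P(u|x+\epsilon)}\,dx\le CF\Big(\|q\|_1+\frac{\mathcal E(q)}r\Big),
\end{equation}
with $0/0=0$. If $\ell=1$, then $P(u|x)\ge\|q\|_1/K$ and $\mathcal E(q)\ge\Ent(q)/K$, so \eqref{eq:L2} suffices. Assume from now on that $\ell<1$.

\emph{Step 1: passing from $\mathcal E$ to $\Ent$.} The arc $\mathcal I_1=[0,\ell-\delta]$ lies in $x+\mathcal N$ for all $x\in[-\delta,0]$. The arc $\mathcal I_2=[2\delta,\ell+\delta]$ does so for all $x\in[\delta,2\delta]$. Let $e_1,e_2$ be the values of $\Ent_\nu(q)$ for Lebesgue measure on these arcs. Then $e_1+e_2\le K\mathcal E(q)/(p_0\delta)$.

Let $b\le b'$ be the averages of $q$ on the two arcs, in increasing order. The arcs overlap in length at least $\ell/2$, so $\frac\ell2(\sqrt{b'}-\sqrt b)^2\le2(e_1+e_2)$. Also $\phi(b,b')\le3(\sqrt{b'}-\sqrt b)^2$, by $\log s\le s-1$ at $s=\sqrt{b/b'}$. Therefore
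\[
\int_0^{\ell+\delta}\phi(q,b')\le e_1+e_2+\phi(b,b')\le C\mathcal E(q).
\]
Redefine $q$ to equal $b'$ outside $[0,\ell+\delta]$. This leaves the left side of \eqref{eq:goal} unchanged, increases $\|q\|_1$ by at most a constant factor, and makes $\Ent(q)$ at most a constant times the original $\mathcal E(q)$.

Let $Q(x)$ be the integral of $q$ over the window $[x,x+\ell+\epsilon]$. The denominator in \eqref{eq:goal} is at least $Q(x)/K$. By homogeneity, it remains to prove for bounded densities $q$ that
\begin{equation}
\label{eq:goal2}
\int_{\mathcal A}\frac{\Delta_q^2}Q\le CF\Big(1+\frac{\Ent(q)}r\Big).
\end{equation}

\emph{Step 2: small denominators.} If $\Ent(q)\le\ell^2/2$, Pinsker's inequality gives $Q\ge\ell/2$, and \eqref{eq:L2} applies. Suppose $\Ent(q)>\ell^2/2$. For $j\ge0$ let $\mathcal A_j=\{x\in\mathcal A:Q(x)\le2^{-j}\}$, and let $E_j$ be the union of the windows of its points. The set $\mathcal A_j$ is compact. If it is nonempty, the windows of its two extreme points overlap and cover $E_j$. So $\int_{E_j}q\le2^{1-j}$.

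Put $q_i=q\one_{E_i\setminus E_{i+1}}$, $m_i=\|q_i\|_1\le2^{1-i}$, and $b_i=m_i+\Ent(q_i)/r$. On $\mathcal A_j\setminus\mathcal A_{j+1}$ we have $\Delta_q=\sum_{i\ge j}\Delta_{q_i}$ and $Q>2^{-j-1}$. Where $Q$ vanishes, so does $\Delta_q$. Minkowski's inequality, \eqref{eq:L2}, and Young's convolution inequality give
\[
\int_{\mathcal A}\frac{\Delta_q^2}Q\le CF\sum_{j\ge0}\Big(\sum_{i\ge j}2^{(j-i)/2}\sqrt{b_i}\Big)^2\le CF\sum_ib_i .
\]
Finally $\sum_im_i\le1$, and
\[
\sum_i\Ent(q_i)\le\int q\log^+q+\sum_im_i\log\frac1{m_i}\le\Ent(q)+C\le C\Ent(q).
\]
This proves \eqref{eq:goal2}.
\end{proof}

\subsection{Bound on the distortion}
Take any code with rates at most $2R_i$ and distortion $D$. Given $\Omega$, the messages are conditionally independent given $X$. So the squared Hellinger distance $H^2$ between their joint laws at $x$ and at $x+\epsilon$ is at most $\sum_iH_i^2(x)$, and the total variation distance is at most $H$. Every point $\hat x$ satisfies $\|\hat x-x\|^2+\|\hat x-x-\epsilon\|^2\ge\epsilon^2/2$. The risks at $x$ and $x+\epsilon$ therefore sum to at least
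\[
\frac{\epsilon^2}2(1-H)\ge\frac{\epsilon^2}4\Big(1-\sum_iH_i^2(x)\Big).
\]
Integrate over $x\in\mathcal A$ and average over $\Omega$. Apply Lemma~\ref{lem:hell} to agent $i$ with $r=R_i$, and use \eqref{eq:single}. Since $\sum_iF(R_i)=\sum_jS(2^jn)$, we obtain
\[
2D\ge\frac{p_0}{4n^2}\Big(\frac\delta2-3C\sum_{j\ge0}S(2^jn)\Big).
\]
For $c_1$ small, this proves Theorem~\ref{thm:main}(b).

\subsection{Channels with bounded likelihood ratios}
Assume Property~\ref{p:blr}, and let $\Psi(s)=s\sqrt{\log(e/s)}$. By Proposition~\ref{prop:layers} in the Appendix, every bounded $\mu$-density $q$ has a countable expansion $q-1=\sum_ja_j\one_{B_j}$ with
\[
\Sigma\triangleq\sum_j|a_j|\Psi(\mu(B_j))\le\sqrt{288\Ent_\mu(q)} .
\]
Given $v>0$, survey these events with precisions
\[
\lambda_j=\frac{\Sigma\,|a_j|\,\mu(B_j)}{v\sqrt{\log(e/\mu(B_j))}} .
\]
The cost is $\Sigma^2/v$. Given $X=x$, the statistic $\sum_ja_j\mu(B_j)Z_j$ has mean $\int(q-1)\,dW(\cdot|x)$ and variance at most $v$.

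Fix $\Omega$ and an agent, with channel $q_u$. Put $p_u=\int q_u\,d\mu$ and discard letters with $p_u=0$. For each $u$, run the above survey independently with $q=q_u/p_u$ and $v=1/(Kp_u)$, and call its statistic $Z'_u$. By \eqref{eq:cost} and $\mu\le KW(\cdot|x)$, the total cost is at most
\[
288K\sum_u\Ent_\mu(q_u)\le288K^2I(Y;U|X).
\]
Given a statistic $\psi(U)$, put $\bar\psi=\sum_up_u\psi(u)$ and
\[
\psi'=\bar\psi+\sum_up_u(\psi(u)-\bar\psi)Z'_u .
\]
Since $E[Z'_u|X=x]=P(u|x)/p_u-1$, the statistics $\psi'$ and $\psi(U)$ have the same conditional mean. Since $P(u|x)\ge p_u/K$,
\[
\Var(\psi'|X=x)\le\min_b\sum_u\frac{p_u}K\|\psi(u)-b\|^2\le\Var(\psi(U)|X=x).
\]
By \eqref{eq:bv}, the agents can be replaced by their surveys one at a time without increasing the error. By martingale convergence, finite parts of the resulting countable survey approach its error.

So the error given $\Omega=\omega$ is at least $\Phi\big(288K^2\sum_iI(Y_i;U_i|X,\Omega=\omega)\big)$. The function $\Phi$ is convex and nonincreasing, and continuous for positive arguments. Jensen's inequality and \eqref{eq:single} give $D(R)\ge\Phi(288K^2R)$, which completes the proof of Theorem~\ref{thm:gauss}.

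\section{Discussion}
\label{sec:disc}
Under Properties~\ref{p:add} and~\ref{p:growth}, the order of the distortion is set by the magnitudes of the Fourier coefficients of the noise and by the additive relations among their frequencies. The phases of the coefficients and the law of the source affect only the constants. Scalar quantization with time sharing attains the optimal order at every rate vector. The examples show that the decay of the error with the number of raw observations does not determine its decay with rate: a useful observation may cost a constant number of nats, or $\log R$ nats, or any power of $\log R$ in between.

Several questions remain. We have not determined the constants in \eqref{eq:main}, so the exact rate region sought in \cite{VV} is not settled here. Without the growth condition, we have not shown that the two bounds of Theorem~\ref{thm:main} meet, although Theorem~\ref{thm:gauss} needs no such condition. Densities that vanish gradually or are unbounded, such as the Clayton copula of \cite{VV}, lie outside both theorems. It would be interesting to know whether the quantizers of Lemma~\ref{lem:bohr} remain order-optimal for every additive noise.

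\appendix
\begin{proposition}
\label{prop:dim}
Every finite set $\Lambda$ of positive integers satisfies $\dim\Lambda\ge\log_3(2\#\Lambda+1)$. If $\Lambda$ lies among $M$ consecutive integers, then $\dim\Lambda\le C\log2M$ for an absolute constant $C$. Consequently \eqref{eq:block} holds.
\end{proposition}
\begin{IEEEproof}
Take a dissociated subset of size $d=\dim\Lambda$. By maximality, every element of $\Lambda\cup(-\Lambda)\cup\{0\}$ is a combination of its elements with coefficients in $\{-1,0,1\}$. So $2\#\Lambda+1\le3^d$. Within a block of length $M$, a subset sum is determined by the number of terms and the sum of their offsets from the start of the block. So $2^d\le(d+1)(dM+1)$, which gives the second bound. The upper bound in \eqref{eq:block} follows because $s/\log_3(2s+1)$ increases with $s$, and the lower bound follows on taking the whole block.
\end{IEEEproof}

\begin{proposition}
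\label{prop:layers}
Every bounded $\mu$-density $q$ can be written as $q-1=\sum_ja_j\one_{B_j}$, with absolute convergence in $L^1(\mu)$, in such a way that $\Sigma=\sum_j|a_j|\Psi(\mu(B_j))$ satisfies $\Sigma^2\le288\Ent_\mu(q)$.
\end{proposition}
\begin{IEEEproof}
Expand the positive and negative parts of $q-1$ in binary, and omit null events. For each $j\in\mathbb Z$, the coefficients $\pm2^j$ multiply the indicators of at most two events, both contained in $\{|q-1|\ge2^j\}$. The function $\Psi$ increases on $[0,1]$, and $\Psi'(s)\le\sqrt{\log(e/s)}$. Let $v$ be the decreasing rearrangement of $|q-1|$. Then
\[
\Sigma\le4\int_0^\infty\Psi(\mu\{|q-1|>s\})\,ds\le4\int_0^1v(s)\sqrt{\log(e/s)}\,ds .
\]
The rest is a weighted Pinsker inequality in the manner of \cite{BV}. Couple $Y\sim\mu$ with a uniform $\tau\in(0,1)$ so that $|q(Y)-1|=v(\tau)$. Write $q=q(Y)$, $\zeta=\log(e/\tau)$, and $h=\Ent_\mu(q)$. We have $E(\sqrt q-1)^2\le\min\{2,h\}$ and $E\zeta=2$. Gibbs' inequality gives $E[q\zeta]\le2h+2\log Ee^{\zeta/2}\le2h+3$. By the Cauchy--Schwarz inequality,
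\[
(\Sigma/4)^2\le E(\sqrt q-1)^2\cdot2E[(q+1)\zeta]\le\min\{2,h\}\,(4h+10)\le18h ,
\]
which is the claim.
\end{IEEEproof}
\end{document}
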